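# EXACT RANDOM VARIATE GENERATION FOR UNIMODAL DENSITIES FROM THE MOMENTS ALONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We give one algorithm, in exact real arithmetic, that generates a random variate with a unimodal density from its moment sequence. It is not told the mode, the support, or any bound on the density. It halts with probability one if and only if no other unimodal density has the same moments. Let $N$ be the highest order of a moment that is read. Among the algorithms that are valid for all unimodal densities, ours minimizes $\mathbf P\{N>n\}$ for every density and every $n$. If the density is bounded and its derivative is not almost everywhere zero, then $\mathbf EN=\infty$ and $\mathbf P\{N>2n\}$ has the exact order $1/\log K_n^*$, where $K_n^*$ is a Christoffel–Darboux kernel computed from the first $2n$ moments.

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS:** 65C10, 44A60, 42C05

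**KEYWORDS AND PHRASES.** Random variate generation. Moment problem. Unimodality. Orthogonal polynomials. Lower bounds.

## 1. INTRODUCTION.

Suppose that a program returns any requested moment $\mu_n=\int x^nf(x)\,dx$ of an unknown density $f$, and that we want a random variate whose density is exactly $f$. Devroye (1989) showed that finitely many moments can be enough. He runs the rejection method on the partial sums of an orthogonal series, and the user supplies a dominating curve and bounds on the remainders. For moments, his bounds concern smooth densities on a known interval and involve norms of derivatives of $f$. On unbounded intervals he gives only conditions for convergence. In the parallel problem for Fourier coefficients, he singles out the need for explicit error bounds as the main weakness of the approach. He leaves open whether they can be avoided, and whether some algorithm works universally. Related generators for discrete laws (Devroye, 1991) and for characteristic functions (Devroye, 1986; Barabesi and Pratelli, 2015) rely on a known lattice, known analytic constants, or an explicit mixture representation.

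We settle these questions for unimodal densities. One algorithm, given nothing but the moments, is exact for every unimodal density that is determined by its moments among unimodal densities. For each input, the highest order $N$ that it reads is stochastically as small as for any algorithm valid on this class (Theorem 1). Our main result, Theorem 2, finds the order of $\mathbf P\{N>n\}$ for every bounded unimodal $f$ with finite moments and $f'$ not almost everywhere zero. There is no further condition on smoothness or tails. The order is $1/n$ for bounded support, $1/\sqrt n$ for the normal density, and $1/\log n$ for the hyperbolic secant density. If two modes are allowed, no such algorithm exists (Theorem 3).

The optimal algorithm uses quantifier elimination. A second algorithm takes time polynomial in $N$, and attains the same order under a mild tail condition (Theorem 4). Dispensing with error bounds has a price: every valid algorithm has $\mathbf EN=\infty$ unless $f'=0$ almost everywhere. Our constants are also large, and we make no claim of practical speed.

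The proofs rest on an exchange rate between moments and Fourier coefficients. Let $X$ have mean zero and variance one, let $p_k$ be its orthonormal polynomials, and put $K_n=\sum_{k\le n}|p_k(i)|^2$. By Hamburger's criterion, the moments determine the law if and only if $K_n\to\infty$ (Akhiezer, 1965, Chapter 2). We show that $2n$ moments determine, to high accuracy, a number of Fourier coefficients of $2\arctan X$ proportional to $\log K_n$. Conversely, they are shared by a discrete law with only $O(\log K_n)$ atoms in any fixed interval. As a by-product, we obtain the exact rate in the method of moments for every law with finite moments and a nonzero absolutely continuous part (Theorem 5).

The unimodal moment problem goes back to Johnson and Rogers (1951). Chebyshev–Markov bounds on distribution functions are treated by Mallows (1956), Akhiezer (1965) and Lindsay and Basak (2000). On a bounded interval, $n$ moments determine a law to within Wasserstein distance $O(1/n)$, which is sharp in the worst case (Kong and Valiant, 2017; see also Musco, Musco, Rosenblatt and Singh, 2024). On the line, Klebanov and Mkrtchyan (1986) bound the Lévy distance in terms of Carleman's series. We know of no earlier two-sided rate that holds law by law in this generality.

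We use Devroye's model of computation. Real numbers are exact, independent uniform variates are available, and arithmetic, comparisons and elementary functions have unit cost. The lower bounds allow arbitrary measurable operations. The letter $C$ denotes absolute constants unless stated otherwise. The symbol $\asymp$ means that a ratio lies between positive constants that may depend on $f$.

## 2. THE GENERAL STRATEGY.

Let $\mathcal U$ be the class of densities $g$ that have all moments finite, and are nondecreasing to the left and nonincreasing to the right of some mode $m$. We take the version $g(x)=\min(g(x-),g(x+))$, so that

$$g(y)\ge\min(g(x),g(z))\qquad(x<y<z).\tag{1}$$

A **step density** is piecewise constant with finitely many jumps. By Khinchine's theorem (see Devroye, 1986, Chapter IV), $g\in\mathcal U$ is the density of $m+U(Z-m)$. Here $U$ is uniform on $[0,1]$, and $Z$ is independent of $U$ with law $(m-t)\,dg(t)$ on $\mathbb R\setminus\{m\}$. Explicitly,

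$$g(x+)=\mathbf E\frac{1_{\{Z>x\}}}{Z-m}\quad(x\ge m),\qquad g(x-)=\mathbf E\frac{1_{\{Z<x\}}}{m-Z}\quad(x\le m).\tag{2}$$

Conversely, every $Z$ with finite moments and no atom at $m$ gives a member of $\mathcal U$.

An algorithm is **valid** for $g$ if, on the moments of $g$, it halts with output in $A$ with probability at most $\int_Ag$, for every Borel set $A$. A valid algorithm that halts with probability one is exact. Let $N$ be the highest order of a moment requested, with $N=\infty$ if the algorithm does not halt.

Fix $f\in\mathcal U$. Let $\mathcal U_n$ consist of the $g\in\mathcal U$ that share $\mu_1,\dots,\mu_n$ with $f$, and define the **lower envelope**

$$\ell_n(x)=\inf_{g\in\mathcal U_n}g(x).$$

Then $0=\ell_0\le\ell_1\le\cdots\le f$. We sample from the increments of this sequence. Such decompositions by successive infima are familiar from chains with long memory (Kalikow, 1990; Comets, Fernández and Ferrari, 2002).

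```
Envelope algorithm.
generate a uniform [0,1] random variate U, and set n ← 0.
repeat n ← n + 1, read μ_n
until U < ∫ ℓ_n
find an integer B such that ℓ_n ≤ B, and ℓ_n = 0 off [−B,B].
repeat generate (X,Y) uniformly on [−B,B] × [0,B]
until ℓ_{n−1}(X) < Y ≤ ℓ_n(X)
return X
```

**THEOREM 1.** *Let $f\in\mathcal U$.*

A. *With probability one, each step of the envelope algorithm takes finitely many operations. The algorithm is valid for $f$, and $\mathbf P\{N>n\}=1-\int\ell_n$.*

B. *Every algorithm that is valid for all step densities in $\mathcal U$ has $\mathbf P\{N>n\}\ge1-\int\ell_n$ on the moments of $f$, for all $n$.*

**PROOF.** Richter's theorem states that the integrals of $k$ integrable functions with respect to a positive measure are reproduced by a positive measure with at most $k$ atoms (Schmüdgen, 2017, Chapter 1). Fix $x$ and $g\in\mathcal U_n$. Apply the theorem to the law of $Z$ on $\mathbb R\setminus\{m\}$, using $1,t,\dots,t^n$ and, if $g(x)<\infty$, the function in (2) whose expectation is $g(x)$. This gives a step density in $\mathcal U_n$, with at most $n+3$ jumps, whose value at $x$ is at most $g(x)$. Thus $\ell_n$ is an infimum over such step densities. In particular, it is bounded and has bounded support.

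The statement $\ell_n(x)<y$ is therefore a first-order formula over the reals in $\mu_1,\dots,\mu_n,x,y$. By Tarski (1951), it is decided by finitely many arithmetic operations and comparisons. So is the condition on $B$. Since $\ell_n$ inherits (1), its total variation is at most $2B$. Bisection and Riemann sums then approximate $\int\ell_n$ with explicit error bounds. This decides whether $U<\int\ell_n$, except in the null event of equality. Finally,

$$\mathbf P\{N=n,\ X\in A\}=\int_A(\ell_n-\ell_{n-1}),$$

which proves A.

For any algorithm, the measure $A\mapsto\mathbf P\{N\le n,X\in A\}$ is the same for all inputs in $\mathcal U_n$. In B, it is dominated by every step density $g\in\mathcal U_n$, and so has a density $v$. At every Lebesgue point of $v$, we have $v(x)\le\min(g(x-),g(x+))$ for all these $g$. Hence $v\le\ell_n$ almost everywhere. □

It remains to find out how large $\int\ell_n$ is. From now on $n\ge1$ and $X$ has density $f$. After an affine change, we assume that $\mu_1=0$ and $\mu_2=1$.

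Let $\Lambda$ be a real linear functional on the polynomials of degree at most $2n$, with $\Lambda(1)=1$. Call it **positive definite** if $\Lambda(q^2)>0$ for all real $q\ne0$ of degree at most $n$. It then has orthonormal polynomials $p_0,\dots,p_n$, which satisfy

$$xp_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1}\qquad(0\le k<n),$$

with $p_{-1}=0$ and $a_1,\dots,a_n>0$. Put $K_n(\Lambda)=\sum_{k=0}^n|p_k(i)|^2$. By the Cauchy–Schwarz inequality,

$$1/K_n(\Lambda)=\min\{\Lambda(|q|^2):\ q\text{ complex},\ \deg q\le n,\ |q(i)|=1\}.\tag{3}$$

A minimizer has no zero in the open upper half plane. Indeed, conjugating such a zero preserves $|q|$ on the line and increases $|q(i)|$. If $\Lambda$ is not positive definite, put $K_n(\Lambda)=\infty$.

We write $K_n$ for the kernel of the functional $\psi\mapsto\mathbf E\psi(X)$. To take unimodality into account, define for every real $m$

$$\Lambda_m(\psi)=\mathbf E\{\psi(X)+(X-m)\psi'(X)\},\qquad\text{so that}\quad\Lambda_m(x^k)=(k+1)\mu_k-mk\mu_{k-1}.$$

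If $m$ is a mode of $f$ and $\psi'$ is continuous and polynomially bounded, then integrating over $U$ gives

$$\Lambda_m(\psi)=\mathbf E\psi(Z).\tag{4}$$

In particular $\mathbf EZ=-m$ and $\mathbf EZ^2=3$, so every mode has $|m|\le\sqrt3$ (Johnson and Rogers, 1951). Conversely, let $m$ be arbitrary, and let $Z$ satisfy (4) for polynomials of degree at most $k$. Then $m+U(Z-m)$ has the moments $\mu_1,\dots,\mu_k$, because the relation above is triangular. Define

$$K_n^*=\inf_mK_n(\Lambda_m),\qquad L_n=1+\log K_n,\qquad L_n^*=1+\log K_n^*.$$

These quantities are nondecreasing in $n$ and depend only on $\mu_1,\dots,\mu_{2n}$.

Finally, let $\omega(t)=\sup_x\mathbf P\{x\le X\le x+t\}$. Then $\omega(t)\le t\|f\|_\infty$, and $\omega(t)\to0$ as $t\to0$ even if $f$ is unbounded. For positive integers $k$, we have $\omega(kt)\le k\omega(t)$ and, by Chebyshev's inequality, $\omega(1/k)\ge3/(16k)$.

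**THEOREM 2.** *Let $f\in\mathcal U$ have mean zero and variance one.*

A. *The following are equivalent: the envelope algorithm halts with probability one; no other member of $\mathcal U$ has the same moments as $f$; $L_n^*\to\infty$.*

B. *The envelope algorithm satisfies $\mathbf P\{N>2n\}\le C\,\omega(1/\max(L_n,L_n^*))$.*

C. *If $f'$ is not almost everywhere zero, there is a constant $c_f>0$ such that every algorithm valid for the step densities in $\mathcal U$ has $\mathbf P\{N>2n\}\ge c_f/\min(n,L_n^*)$, and hence $\mathbf EN=\infty$.*

*In particular, if $f$ is bounded and $f'$ is not almost everywhere zero, then the envelope algorithm satisfies*

$$\frac{c_f}{L_n^*}\le\mathbf P\{N>2n\}\le\frac{C\|f\|_\infty}{L_n^*}\qquad(n\ge1).$$

The proof occupies sections 3 through 6.

## 3. ORTHOGONAL POLYNOMIALS: COUNTING THE NODES.

The lower bounds come from part A of the next lemma. It says that the logarithm of the kernel limits the number of quadrature nodes near the origin. Part C is a form of Carleman's classical argument for Jacobi matrices.

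**LEMMA 1.** *Let $\Lambda$ be positive definite. In this lemma, write $K_k=K_k(\Lambda)$ and $L=1+\log K_n$.*

A. *For every real $m$, there is a probability law with exactly $n+1$ atoms $x_0,\dots,x_n$, all different from $m$, that represents $\Lambda$ up to degree $2n$ and satisfies*
$$\sum_j\frac1{1+x_j^2}\le L.$$

B. *For all complex $z$, $\ \sum_{k\le n}|p_k(z)|^2\le\exp((1+|z-i|)^2L)$.*

C. *$2K_n\ge\prod_{k=1}^n(1+1/a_k)$.*

**PROOF.** Let $J$ be the symmetric tridiagonal matrix with off-diagonal $a_1,\dots,a_n$ and diagonal $b_0,\dots,b_{n-1},\tau$, where $\tau$ is any real number. Let $e_0,\dots,e_n$ be the standard basis. The recurrence gives $p_k(J)e_0=e_k$. Hence the spectral measure of $J$ at $e_0$ has $n+1$ atoms $x_j$ and makes $p_0,\dots,p_n$ orthonormal. It therefore represents $\Lambda$. The determinant of $m-J$ is a nonzero multiple of $(m-\tau)p_n(m)-a_np_{n-1}(m)$. Consecutive orthogonal polynomials have no common zero, so we can choose $\tau$ such that $m$ is not an atom.

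Let $G=(J-i)^{-1}$ and $u=Ge_l$. Since $G^*G=(1+J^2)^{-1}=\operatorname{Im}G$, we have $\|u\|^2=\operatorname{Im}u_l\le|u_l|$. The first $l$ rows of $(J-i)u=e_l$ give $u_k=u_0p_k(i)$ for $k\le l$. Therefore

$$|u_l|^2\le\|u\|^2\frac{|p_l(i)|^2}{K_l}\le|u_l|\frac{K_l-K_{l-1}}{K_l},$$

where $K_{-1}=0$. Since $u_l=G_{ll}$,

$$\Big|\sum_j\frac1{x_j-i}\Big|=|\operatorname{tr}G|\le1+\sum_{l=1}^n\Big(1-\frac{K_{l-1}}{K_l}\Big)\le L.\tag{5}$$

Taking imaginary parts proves A.

The zeros of $p_k$ are the eigenvalues of the leading $k\times k$ block of $J$, so they also satisfy (5). Sum the inequality $\log|1+v|\le\operatorname{Re}v+|v|^2/2$ over the values $v=(z-i)/(i-x)$, where $x$ runs through these zeros. This gives

$$|p_k(z)|^2\le|p_k(i)|^2\exp\big((2|z-i|+|z-i|^2)L\big),$$

and B follows.

By the Christoffel–Darboux formula,

$$K_{k-1}=a_k\operatorname{Im}\big(p_k(i)\overline{p_{k-1}(i)}\big)\le\tfrac12a_k(K_k-K_{k-2}).$$

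Hence $K_k+K_{k-1}\ge(1+1/a_k)(K_{k-1}+K_{k-2})$, which proves C. □

The upper bounds must cope with the unknown mode. Minimizing over $m$ produces one polynomial that serves all modes at once.

**LEMMA 2.**

A. *The map $m\mapsto K_n(\Lambda_m)$ is continuous into $[1,\infty]$, and is infinite for $|m|\ge\sqrt3$. Thus the infimum $K_n^*$ is attained.*

B. *There is a real polynomial $s$ of degree at most $n$, with only real zeros, such that*
$$|s(i)|\ge\tfrac12,\qquad\mathbf E(s^2)'(X)=0,\qquad\Lambda_m(s^2)\le1/K_n^*\quad\text{for all }m.$$

**PROOF.** The Hankel matrix $(\Lambda_m(x^{j+k}))_{j,k\le n}$ is affine in $m$, and its leading minor of order two is $3-m^2$. It is therefore positive definite on an open, possibly empty, subinterval of $(-\sqrt3,\sqrt3)$. There $K_n(\Lambda_m)$ is smooth. At an endpoint, the determinant $\prod_{k=1}^n(a_1\cdots a_k)^2$ tends to zero. Then $\min_ka_k\to0$, and Lemma 1C gives $K_n(\Lambda_m)\to\infty$. This proves A.

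Suppose that $K_n^*<\infty$. Let $m^*$ attain it, and let $q$ be a minimizer in (3) for $\Lambda_{m^*}$. Near $m^*$ we have $\Lambda_m(|q|^2)\ge1/K_n(\Lambda_m)$, with equality at $m^*$. The two sides thus have the same derivative at $m^*$. That derivative is zero, because the right side is maximal there. Hence $\mathbf E(|q|^2)'(X)=0$.

Multiply $q$ by a constant of modulus one so that $\operatorname{Re}\mathbf E(q^2)'(X)=0$, and write $q=q_1+iq_2$ with real polynomials $q_1,q_2$. The numbers $\mathbf E(q_1^2)'(X)$ and $\mathbf E(q_2^2)'(X)$ have zero sum and zero difference, so both vanish. Let $s$ be one of $q_1,q_2$ with $|s(i)|\ge1/2$. Then $\Lambda_m(s^2)$ does not depend on $m$, and it is at most $\Lambda_{m^*}(|q|^2)=1/K_n^*$.

Let $\bar q$ be $q$ with conjugated coefficients, so that $s$ is a multiple of $q\pm\bar q$. If all zeros of $q$ are real, then $s$ is a multiple of $q$. Otherwise $|\bar q|<|q|$ in the open upper half plane, because $q$ has no zeros there. In both cases $s$ has only real zeros.

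Suppose finally that $K_n^*=\infty$. By (4), the variable $Z$ of any mode takes at most $n$ values, so $f$ is a step density. For $m$ inside its highest step, these values are precisely the jumps $t_j$ of $f$. Take $s=\prod_j(x-t_j)$. The affine function $m\mapsto\Lambda_m(s^2)$ vanishes on an interval, hence everywhere, and its slope is $-\mathbf E(s^2)'(X)$. □

## 4. FROM MOMENTS TO FOURIER COEFFICIENTS.

For a real random variable $Y$, define

$$c_k(Y)=\mathbf Ee^{-2ik\arctan Y}=\mathbf E\Big(\frac{1-iY}{1+iY}\Big)^k.$$

**LEMMA 3.** *Let $X$ and $Y$ have the same first $2n$ moments, with mean zero and variance one. Consider either of two cases.*

A. *$X$ has infinite support but need not have a density, and $K=K_n$.*

B. *Both $X$ and $Y$ have densities in $\mathcal U$, and $K=K_n^*$.*

*Then $|c_k(X)-c_k(Y)|\le4\cdot6^{|k|}K^{-1/3}$ for all $k$. In particular, for positive integers $M\le(\log K)/170$,*

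$$|c_k(X)-c_k(Y)|\le M^{-3}\qquad(|k|\le30M).\tag{6}$$

**PROOF.** Let $S_Y(z)=\mathbf E(Y-z)^{-1}$, and take $z=iy$ with $y\ge1$. We first show that

$$|S_X(iy)-S_Y(iy)|\le\frac8{Ky}.\tag{7}$$

Note that a polynomial $q$ without zeros in the open upper half plane satisfies $|q(iy)|\ge|q(i)|$.

Case A is the classical Weyl circle estimate. Let $q$ be a minimizer in (3). The function

$$\frac1{x-z}-\frac{q(x)^2}{q(z)^2(x-z)}\tag{8}$$

is a polynomial in $x$ of degree less than $2n$, so it has the same expectation at $X$ and at $Y$. For either variable, the expectation of the second term is at most $1/(Ky)$ in modulus. This gives (7).

In case B, take $s$ from Lemma 2 and put $R(x)=s(x)^2/(x-z)$. Let $m$ and $Z$ be a mode and the Khinchine variable of $Y$. Differentiate the identity

$$(m-z)R(x)=s(x)^2-(x-m)R(x)$$

and take expectations at $Y$. Since $\mathbf E(s^2)'(Y)=0$, equation (4) for $Y$ gives $(m-z)\mathbf ER'(Y)=-\mathbf ER(Z)$. Also $\mathbf Es(Z)^2=\Lambda_m(s^2)\le1/K$. Hence $|\mathbf ER'(Y)|\le1/(Ky^2)$, and the same bound holds for $X$. Now differentiate (8) in $x$, with $s$ in place of $q$, and use $|s(z)|\ge1/2$. This yields

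$$|S_X'(iy)-S_Y'(iy)|\le\frac8{Ky^2}.$$

Integration from $y$ to $\infty$ gives (7).

Put $\Phi(\zeta)=\sum_{k\ge1}(c_k(X)-c_k(Y))\zeta^k$. Then $|\Phi|\le2$ for $|\zeta|\le1/2$. For $\zeta=(1-y)/(1+y)$, the geometric series gives

$$\sum_{k\ge0}\zeta^k\Big(\frac{1-ix}{1+ix}\Big)^k=\frac{1+y}2+\frac{1-y^2}{2i}\,\frac1{x-iy}.$$

By (7) with $1\le y\le3$, we have $|\Phi|\le11/K$ on $[-1/2,0]$.

In the unit disc slit along a radius, the slit has harmonic measure at least $\frac2\pi\arcsin\frac{1-r}{1+r}$ at points of modulus $r$. This is the Beurling–Nevanlinna estimate (Ransford, 1995, Chapter 4), and for $r=1/3$ the bound equals $1/3$. Apply the two-constants theorem in the slit disc of radius $1/2$. For $K\ge11/2$, it gives

$$|\Phi(\zeta)|\le2^{2/3}(11/K)^{1/3}\le4K^{-1/3}\qquad(|\zeta|=1/6).$$

For smaller $K$ this bound is trivial. Cauchy's inequalities and $c_{-k}=\overline{c_k}$ prove the first assertion. Finally, (6) follows from $4\cdot6^{30M}e^{-170M/3}\le4e^{-2.9M}\le M^{-3}$. □

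## 5. FROM FOURIER COEFFICIENTS TO HISTOGRAMS.

We now turn approximate Fourier coefficients into a histogram that is guaranteed to lie under $f$. By (1), the density on a cell is at least the smaller of its averages over the two adjacent cells. We bound these averages from below by means of a trigonometric polynomial that is nonpositive outside one cell, a standard device of one-sided approximation. Its negative part causes a loss, which we recover by feeding the histogram back into the computation.

Let $M\ge48$ and $h=\pi/M$. Divide $(-\pi,\pi)$ into cells $I_1,\dots,I_M$ of length $2h$, with centers $\theta_j$. Define

$$\varphi(u)=\kappa(\cos u-\cos h)\Big(\frac{\sin(15Mu/2)}{\sin(u/2)}\Big)^4=\sum_{|k|<30M}\hat\varphi_ke^{iku}.$$

Its positive part $\varphi_+$ lives on $[-h,h]$, and $\kappa$ is chosen so that $\int\varphi_+=1$. Write $\varphi=\varphi_+-\varphi_-$, and let $(\varphi*H)(\theta)=\int_{-\pi}^\pi\varphi(\theta-t)H(t)\,dt$.

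```
Histogram procedure.
[INPUT: M, and numbers d_k for |k| ≤ 30M.]
for all j: v_j ← Re Σ_k φ̂_k exp(ikθ_j) (d_k + (d_{k−1} + d_{k+1})/2)
H ← 0
repeat ⌈log₂ M⌉ times
  for all j: z_j ← v_j − 40/M² + (φ₋ * H)(θ_j)
  for 1 < j < M: set H ← max(0, min(z_{j−1}, z_{j+1})) on I_j
return the step function x ↦ H(2 arctan x)
```

**LEMMA 4.** *Let $f\in\mathcal U$ have mean zero and variance one, and suppose that $|d_k-c_k(X)|\le M^{-3}$ for $|k|\le30M$. Then $0\le H(2\arctan x)\le f(x)$ for all $x$, and*

$$\int\big(f(x)-H(2\arctan x)\big)\,dx\le C\,\omega(1/M).$$

**PROOF.** *The kernel.* For $|u|\le h/15$, the ratio of sines is at least $30M/\pi$, and $\cos u-\cos h\ge2(h^2-u^2)/\pi^2\ge3/(2M^2)$. Thus $1/\kappa\ge48\cdot15^3M/\pi^3\ge5000M$, and

$$\varphi_-(u)\le\frac{2\kappa}{\sin^2(u/2)}\le\frac1{250Mu^2}\qquad(h<|u|\le\pi).\tag{9}$$

It follows that $\int\varphi_-\le1$ and $|\hat\varphi_k|\le1/\pi$.

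Let $F(\theta)=f(\tan(\theta/2))$. Since $d\theta=(1+\cos\theta)\,dx$,

$$\int F(\theta)e^{-ik\theta}d\theta=c_k(X)+\tfrac12\big(c_{k-1}(X)+c_{k+1}(X)\big).$$

Hence $|v_j-(\varphi*F)(\theta_j)|\le40/M^2$.

*Validity.* The number $\alpha_j=(\varphi_+*F)(\theta_j)$ is a weighted average of $F$ over $I_j$. Let $T=\min(\alpha_{j-1},\alpha_{j+1})$ on $I_j$ for $1<j<M$, and let $T=0$ on the two end cells. By (1), $0\le T\le F$. If $0\le H\le F$ at the start of a round, then

$$\alpha_j-\frac{80}{M^2}-\big(\varphi_-*(F-H)\big)(\theta_j)\le z_j\le\alpha_j.\tag{10}$$

So $0\le H\le T\le F$ at the end of the round. The first assertion follows by induction.

*Contraction.* Put $W(\theta)=\min(\sec^2(\theta/2),M)$ and $\|G\|=\frac12\int|G|W$. Then $\|F\|\le1$ and $\|1\|\le\pi M$. The function $W^{-1/2}$ is $2\pi$-periodic with Lipschitz constant $1/2$. So, if $\theta$ and $t$ are at circular distance at most $d$,

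$$W(\theta)\le W(t)\big(1+\tfrac d2\sqrt{W(\theta)}\big)^2.\tag{11}$$

Fix $t$, and let $u_j$ be $\theta_j-t$ reduced to $(-\pi,\pi]$. If $\varphi_-(u_j)\ne0$, then $|u_j|>h$, and the cells adjacent to $I_j$ lie within $4|u_j|$ of $t$. On these cells, (11) gives $W\le(2+8Mu_j^2)W(t)$. The $u_j$ are spaced $2h$ apart, so $\sum_{|u_j|>h}u_j^{-2}\le M^2/4$. By (9), with $I_0$ and $I_{M+1}$ empty,

$$\sum_j\varphi_-(u_j)\int_{I_{j-1}\cup I_{j+1}}W\le\frac{4h}{250M}\Big(\frac{M^2}2+8M^2\Big)W(t)\le\frac12W(t).$$

Combined with (10), this shows that each round satisfies

$$\|F-H_{\rm new}\|\le\|F-T\|+\frac{80\pi}M+\frac12\|F-H_{\rm old}\|.$$

At the end, therefore, $\|F-H\|\le2\|F-T\|+C/M$.

*Approximation.* Let $m$ be a mode of $f$, and put $\theta^*=2\arctan m$. Then $|\theta^*|\le2\pi/3$. By monotonicity, $T(\theta+4h)\ge F(\theta)$ for $-\pi<\theta<\theta^*-8h$, and $T(\theta-4h)\ge F(\theta)$ for $\theta^*+8h<\theta<\pi$. By (11), $W(\theta\pm4h)\ge W(\theta)(1-4h\sqrt{W(\theta)})$. Hence

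$$\|F-T\|=\|F\|-\|T\|\le\mathbf P\{|2\arctan X-\theta^*|\le8h\}+4h\,\mathbf E\sqrt{1+X^2}.$$

Since $8h\le\pi/6$, the event confines $X$ to an interval of length at most $C/M$. So the right side is at most $C\omega(1/M)+C/M$. Finally, the integral in the lemma is at most

$$\|F-H\|+\mathbf P\{1+X^2>M\}\le\|F-H\|+2/M,$$

and $1/M\le C\omega(1/M)$. □

## 6. UPPER AND LOWER BOUNDS.

We need one elementary fact about approximation by step functions.

**LEMMA 5.** *Let $G$ be monotone on a bounded interval $I$, with $G'$ not almost everywhere zero. There is $c>0$ such that $\int_I|G-g|\ge c/(k+1)$ for every step function $g$ with at most $k$ jumps in $I$.*

**PROOF.** Choose $\beta>0$ such that $A=\{x\in I:|G'(x)|\ge\beta\}$ has positive measure $|A|$. Then $|G(y)-G(x)|\ge\beta|A\cap[x,y]|$ for $x<y$. The jumps of $g$ cut $A$ into at most $k+1$ pieces $A_j$, and

$$2|A_j|\int_{A_j}|G-g|\ge\int_{A_j}\int_{A_j}|G(x)-G(y)|\,dx\,dy\ge\frac{\beta|A_j|^3}3.$$

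Thus $\int_I|G-g|\ge\frac\beta6\sum_j|A_j|^2\ge\beta|A|^2/(6(k+1))$. □

**PROOF OF THEOREM 2.** We start with B. Let $K=\max(K_n,K_n^*)$. If $K=\infty$, Lemma 3 shows that $\mathcal U_{2n}=\{f\}$, and so $\mathbf P\{N>2n\}=0$. Otherwise put $M=\lfloor(\log K)/170\rfloor$. If $M<48$, the bound is trivial for large $C$.

If $M\ge48$, run the histogram procedure with $d_k=c_k(X)$. By (6), Lemma 4 applies with these same $d_k$ to every $g\in\mathcal U_{2n}$. The histogram therefore lies under $\ell_{2n}$. Lemma 4 for $f$ itself now gives $1-\int\ell_{2n}\le C\omega(1/M)$. Since $1+\log K\le175M$, part B follows from Theorem 1.

In C, $f$ is not a step density, so $K_n^*<\infty$. Let $m^*$ attain it, and let $Z$ have the law given by Lemma 1A for $\Lambda_{m^*}$, with no atom at $m^*$. Then $m^*+U(Z-m^*)$ has a step density $g\in\mathcal U_{2n}$. Choose an interval $I\subset[-B,B]$, depending only on $f$, on which $f$ satisfies the assumptions of Lemma 5. The number of jumps of $g$ in $I$ is at most

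$$1+\min\big(n+1,(1+B^2)L_n^*\big).$$

Hence

$$1-\int\ell_{2n}\ge1-\int\min(f,g)=\frac12\int|f-g|\ge\frac{c_f}{\min(n,L_n^*)},$$

and Theorem 1B proves C.

We turn to A. If $L_n^*\to\infty$, the algorithm halts with probability one by B. If it does so, then $\int\ell_n\to1$, and every $g\in\mathcal U$ with the moments of $f$ equals $\lim\ell_n=f$ almost everywhere.

It remains to show that $f$ is not unique when $K=\sup_nK_n^*$ is finite. By Lemma 2A, the sets $\{m:K_n(\Lambda_m)\le K\}$ are nonempty, compact and decreasing. Let $m$ be a common point. By Hamburger's criterion, $\Lambda_m$ defines an indeterminate moment problem. Such a problem has infinitely many solutions with pairwise disjoint supports, namely its Nevanlinna extremal solutions (Akhiezer, 1965, Chapter 3; Schmüdgen, 2017, Chapter 7). At most one of them has an atom at $m$. By Khinchine's theorem, the others give distinct members of $\mathcal U$ with the moments of $f$. □

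Unimodality cannot be relaxed to two modes. In particular, no moment-based algorithm is exact for all densities with bounded support.

**THEOREM 3.** *Let $f\in\mathcal U$ not be a step density. If an algorithm is valid for all step densities with at most two modes, then it halts with probability zero on the moments of $f$.*

**PROOF.** Fix $n$, a point $x$, and a mode $m$ of $f$. The functional $\Lambda_m$ is positive definite, so Lemma 1A gives nodes $x_0,\dots,x_n$ with positive weights $w_j$. Let $g_j$ be the uniform density between $m$ and $x_j$. Then $\sum w_jg_j\in\mathcal U_n$. By (4) and Vandermonde's determinant, the linear map from $(w_j)$ to the moments of orders $0,\dots,n$ is invertible.

Set each $g_j$ to zero on $(x-\epsilon,x+\epsilon)$. For small $\epsilon$, the perturbed linear system still has a positive solution. We obtain a step density with at most two modes that vanishes near $x$ and has the moments $\mu_1,\dots,\mu_n$. Hence, on the moments of $f$, the probability that $N\le n$ and the output lies within $\epsilon$ of $x$ is zero. Countably many such intervals cover the line. □

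## 7. IMPROVEMENTS.

### 7.1. Polynomial time.

The histograms can replace the envelopes. Each stage then takes polynomial time, and there is no rejection step.

```
Histogram algorithm.
[NOTE: the moments are standardized with the aid of μ_1 and μ_2.]
generate a uniform [0,1] random variate U, and set n ← 0, G_0 ← 0.
repeat
  n ← n + 1, read μ_{2n−1} and μ_{2n}.
  compute K_n and the matrix J of Lemma 1 for these moments (τ = 0).
  M ← min(n, ⌊(log K_n)/170⌋), G_n ← G_{n−1}
  if M ≥ 48 then
    d_k ← entry (0,0) of ((1 − iJ)(1 + iJ)⁻¹)^k, for |k| ≤ 30M
    G_n ← max(G_{n−1}, output of the histogram procedure)
until U < ∫ G_n
return X with density proportional to the step function G_n − G_{n−1}
```

**THEOREM 4.** *Let $f\in\mathcal U$ have mean zero and variance one.*

A. *The histogram algorithm is valid for $f$, uses $O(N^4)$ operations, and has $\mathbf P\{N>2n\}\le C\omega(1/\min(n,L_n))$. In particular, it is exact if $f$ is determined by its moments among all laws.*

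B. *Suppose that $f$ is bounded, that $f'$ is not almost everywhere zero, and that for some $\gamma>0$,*
$$|xf'(x)|\ge\gamma f(x)\quad\text{for almost all }x\text{ outside a bounded set}.\tag{12}$$
*Then $\mathbf P\{N>2n\}\asymp1/L_n$ for both the histogram algorithm and the envelope algorithm.*

Condition (12) holds for all densities with bounded support and for all log-concave densities.

**PROOF.** We have $d_k=c_k(Y)$, where $Y$ has the spectral law of $J$ and shares $2n$ moments with $X$. Lemmas 3A and 4 give $G_n\le f$ and the bound on $\mathbf P\{N>2n\}=1-\int G_n$. Stage $n$ requires a Cholesky factorization, $O(n)$ tridiagonal solves, the histogram procedure, and an update of a step function with $O(n^2)$ pieces. All integrals in the procedure are integrals of trigonometric polynomials over intervals. Thus $O(n^3)$ operations suffice for the stage. Hamburger's criterion completes the proof of A.

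In B, constants may depend on $f$. Parts B and C of Theorem 2 imply that $L_n\le Cn$. By part A above and Theorem 2, it then suffices to prove that $L_n^*\le CL_n$.

Let $m$ be a mode of $f$. The law of $Z$ dominates $w(x)\,dx$, where $w(x)=|(x-m)f'(x)|$. Choose $B$ such that $w\ge\gamma f/2$ almost everywhere off $[-B,B]$, and such that $w$ is bounded away from zero on a set $A\subset[-B,B]$ of positive measure. Let $q$ have degree at most $n$ and $\mathbf E|q(X)|^2=1$, and put $\epsilon^2=\mathbf E|q(Z)|^2$. We claim that $\epsilon\ge e^{-CL_n}$.

We may assume that $\epsilon^2\le\min(1,\gamma/4)$. Then $\int_{|x|>B}|q|^2f\le1/2$, so $|q|\ge1/2$ somewhere on $[-B,B]$. By Lemma 1B, $|q(z)|\le e^{CL_n}$ for $|z|\le5B$. By Chebyshev's inequality, $|q|\le C\epsilon$ on a subset of $A$ of measure at least $|A|/2$.

In the upper half of the disc $|z|<5B$, that subset has harmonic measure at least $\eta=\eta(f)>0$ at all points with $|z-iB|\le B/2$. At these points, $|q|\le\epsilon^\eta e^{CL_n}$. Hadamard's three circles theorem, with center $iB$ and radii $B/2$, $2B$ and $4B$, now gives $1/2\le\epsilon^{\eta/3}e^{CL_n}$. This proves the claim. Since $|q(i)|^2\le K_n$, equation (3) yields $K_n^*\le K_n(\Lambda_m)\le e^{CL_n}$. □

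**Example 1. (Bounded support.)** If $f$ vanishes off $[-B,B]$, then $a_k\le B$, and Lemma 1C shows that $L_n$ grows at least linearly. Thus $\mathbf P\{N>n\}\asymp1/n$ for every bounded unimodal $f$ with bounded support and $f'$ not almost everywhere zero. Neither algorithm needs to know $B$. □

**Example 2. (Normal and hyperbolic secant densities.)** If $f$ is symmetric and $a_k$ is nondecreasing, the recurrence gives $K_n\le(n+1)\prod_{k\le n}(1+1/a_k)^2$. This complements Lemma 1C. The normal density has $a_k=\sqrt k$, so $\mathbf P\{N>n\}\asymp1/\sqrt n$. The density $1/(2\cosh(\pi x/2))$ has $a_k=k$, so $\mathbf P\{N>n\}\asymp1/\log n$. Its tails are too heavy for the Gram–Charlier convergence conditions in Devroye (1989). □

**Example 3. (Gamma and lognormal densities.)** For gamma densities with shape parameter at least one, Perron's formula for the Laguerre polynomials (Szegő, 1975, Theorem 8.22.3) gives $L_n\asymp\sqrt n$. Hence $\mathbf P\{N>n\}\asymp1/\sqrt n$.

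For the lognormal density on $(0,\infty)$, the density $w$ of $Z$ satisfies Krein's condition $\int_0^\infty(1+t^2)^{-1}\log w(t^2)\,dt>-\infty$. So the law of $Z$ is indeterminate (Schmüdgen, 2017, Chapter 4), and $L_n^*$ is bounded. No algorithm valid on $\mathcal U$ halts with probability one on this input. □

**Example 4. (Self-decomposable laws.)** Every nondegenerate self-decomposable law has a unimodal density (Yamazato, 1978). If its moment generating function is finite near zero, the histogram algorithm generates it exactly from its cumulants. This covers $\sum_j\lambda_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal variables and $0<\sum\lambda_j^2<\infty$. Only the power sums $\sum_j\lambda_j^k$, $k\ge2$, need to be known. □

### 7.2. Fourier coefficients.

Let $f$ be a unimodal density on $[-\pi,\pi]$ that is given by its Fourier coefficients, and let $N$ be the highest frequency read. The proof of Lemma 4 applies with $F=f$, $W\equiv2$ and $v_j=(\varphi*f)(\theta_j)$. It gives $\|F-T\|\le\mathbf P\{|X-m|\le8h\}$, wherever the mode lies. Taking $M=48,49,\dots$ in the histogram algorithm therefore yields an exact generator for all these densities. It needs no error bounds, and $\mathbf P\{N>n\}\le C\omega(1/n)$.

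Conversely, Richter's theorem gives a unimodal step density on $[-\pi,\pi]$ with at most $2n+2$ jumps and the same coefficients up to frequency $n$. By Lemma 5, every generator valid on this class has $\mathbf P\{N>n\}\ge c_f/n$, unless $f'=0$ almost everywhere.

### 7.3. The rate in the method of moments.

Lemmas 1 and 3A do not require unimodality. They give a quantitative form of Hamburger's criterion.

**THEOREM 5.** *Let $X$ have mean zero, variance one, finite moments and infinite support. Let $\Delta_n$ be the supremum of the Wasserstein distance $\int|\mathbf P\{X\le x\}-\mathbf P\{Y\le x\}|\,dx$ over all $Y$ with the same first $2n$ moments. Then $\Delta_n\le C/L_n$. If the law of $X$ has a nonzero absolutely continuous part, then also $\Delta_n\ge c/L_n$, where $c>0$ depends on that law.*

**PROOF.** For the lower bound, give $Y$ the law in Lemma 1A, and apply Lemma 5 to the two distribution functions.

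For the upper bound, put $M=\lfloor(\log K_n)/170\rfloor$. Since $\Delta_n\le2$, we may assume that $M\ge1$. By Kantorovich duality, we must bound $|\mathbf E\psi(X)-\mathbf E\psi(Y)|$ for $\psi$ with Lipschitz constant one and $\psi(0)=0$. Truncate $\psi(x)$ at the levels $\pm(M-|x|)_+$. This preserves the Lipschitz bound and changes each expectation by at most $2/M$.

The function $\Psi(\theta)=\psi(\tan(\theta/2))$ is now periodic, with $|\Psi|\le M$ and $|\Psi'|\le\min(\sec^2(\theta/2),1+M^2)$. By (11), with $1+M^2$ in place of $M$,

$$|\Psi(t+u)-\Psi(t)|\le\sec^2(t/2)\,|u|\,(1+M|u|)^2.$$

Let $Q$ be the Jackson kernel proportional to $(\sin(Mu/2)/\sin(u/2))^6$, with integral one. It satisfies $Q(u)\le CM(1+M|u|)^{-6}$ for $|u|\le\pi$. Hence $|\Psi-Q*\Psi|\le C(1+x^2)/M$ at the point $2\arctan x$, and replacing $\Psi$ by $Q*\Psi$ changes each expectation by at most $C/M$. Finally, $Q*\Psi$ has fewer than $6M$ nonzero coefficients, each at most $M$ in modulus. By (6), its two expectations differ by at most $6/M$. □

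To compare this with earlier bounds, let $\beta_n=\sum_{k=1}^n\mu_{2k}^{-1/(2k)}$ and $r_k=(\mu_{2k}/\mu_{2k-2})^{1/2}$. Then $1=r_1\le r_2\le\cdots$. Also $a_1\cdots a_k\le r_1\cdots r_k$, because the monic orthogonal polynomial has minimal norm. By the convexity of $\log(1+e^t)$ and summation by parts,

$$\sum_{k=1}^n\log\frac{1+1/a_k}{1+1/r_k}\ge\sum_{k=1}^n\frac{\log(r_k/a_k)}{1+r_k}\ge0.$$

Lemma 1C and Carleman's inequality $\beta_n\le e\sum_{k\le n}1/r_k$ now give $L_n\ge\beta_n/4$. Thus $\Delta_n\le C/\beta_n$. The Lévy distance is at most the square root of the Wasserstein distance, so it is $O(\beta_n^{-1/2})$. The bound of Klebanov and Mkrtchyan (1986) has order $\beta_n^{-1/4}\log\beta_n$.

Carleman's series does not give the true rate in general. For the exponential density, $\beta_n\asymp\log n$ while $L_n\asymp\sqrt n$.
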